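# Sharp Exponents for Sliced Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral probability metric (IPM) on $\mathbb R^d$ can be sliced by restricting its test functions to lines and comparing one-dimensional projections of the measures. The comparison theorem of Nadjahi et al. (2020) states that, on a ball, every IPM with Lipschitz test functions is bounded by the power $1/(d+1)$ of its sliced version. Better exponents have since been found for the Wasserstein distance, but they do not transfer to other classes of test functions. We determine the optimal exponent in the general theorem, for every dimension and every order $p$ of averaging over directions. It is $1/2$ in the plane. For $d\ge3$ it increases from $1/d$ at $p=1$ to $4/(3d+1)$ for $p\ge2$, and our bound carries a logarithmic factor when $p>1$. For $d\ge4$ and $p>1$ the exponent is strictly smaller than that of the Wasserstein distance, which is therefore not the IPM that loses the most under slicing. We also obtain the optimal exponent for Hölder test functions of any order.

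## 1 Introduction

Slicing replaces a comparison of two measures on $\mathbb R^d$ by an average of comparisons between their one-dimensional projections. A model trained with a sliced loss is only known to be close to its target in the sliced sense. One therefore needs an inequality that converts this into closeness for the original divergence.

Nadjahi, Durmus, Chizat, Kolouri, Shahrampour and Şimşekli [1] studied this question for integral probability metrics [2]. Their main comparison result [1, Theorem 3] concerns any class $\mathsf G$ of bounded $L$-Lipschitz functions on $\mathbb R^d$, and any class $\widetilde{\mathsf G}$ containing their restrictions to lines. For measures on a ball, and provided that the sliced IPM is bounded, it reads
$$\gamma_{\mathsf G}(\mu,\nu)\le C\,\mathbf S\gamma_{\widetilde{\mathsf G},p}(\mu,\nu)^{1/(d+1)} .$$
This extends an inequality of Bonnotte [3] for the Wasserstein distance $\mathbf W_1$. It is asserted in [1], without proof, that the exponent cannot be improved.

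The case of $\mathbf W_1$, where $\mathsf G$ consists of all $1$-Lipschitz functions, is now understood. Carlier, Figalli, Mérigot and Wang [4] obtained the sharp exponent $1/d$ for $p=1$. For $p=\infty$, Bobkov and Götze [5] improved a bound of Hahn and Quinto [6] to $2/(d+2)$, and Niles-Weed and Shkrob [7] proved this optimal. Zighem [8] found the sharp exponents for Wasserstein distances of every finite order. For $\mathbf W_1$ with an $L^p$ average over directions, the exponent is $1/(2+(d-2)/\min(p,2))$ [8, Remark 3.6].

These results give no bound for a smaller class $\mathsf G$, because shrinking the class decreases both sides of the inequality. To our knowledge, $1/(d+1)$ has remained the best exponent stated for general classes. In this paper we find the optimal one. For $d\ge3$, the exponents compare as follows.

| Test functions | $p=1$ | $1<p<2$ | $p\ge2$ |
|---|---|---|---|
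| Any Lipschitz class [1] | $\frac1{d+1}$ | $\frac1{d+1}$ | $\frac1{d+1}$ |
| **Any Lipschitz class (this paper, optimal)** | $\frac1d$ | $\frac{2p}{(d+1)p+d-1}$ | $\frac4{3d+1}$ |
| $\mathbf W_1$ only [4, 5, 7, 8] | $\frac1d$ | $\frac p{d+2p-2}$ | $\frac2{d+2}$ |

We first prove the upper bound (Theorem 1 and Corollary 1). It needs no boundedness assumption, its constant does not depend on the class, and it covers Hölder classes of every order $s>0$. It has no logarithmic factor when $p=1$ or $d=2$.

We then construct classes for which no larger exponent is valid (Theorem 2). They show in particular that the Wasserstein exponents fail for general IPMs whenever $d\ge4$ and $p>1$. Finally, we apply the upper bound to neural network distances, kernel distances and minimum distance estimators.

## 2 Preliminaries and Technical Background

**Notations.** Throughout, $d\ge2$. We write $B_R$ for the closed centered ball of radius $R$ in $\mathbb R^d$, $\mathcal P(B_R)$ for the probability measures on it, and $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$. The image of a measure $\mu$ under $x\mapsto\langle\theta,x\rangle$ is $\mu_\theta$. The Fourier transform is $\hat f(\xi)=\int e^{-i\langle\xi,x\rangle}f(x)\,dx$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $d$, on the smoothness $s$, and on auxiliary integers fixed in the proofs.

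**Integral probability metrics and slicing.** For a class $\mathsf G$ of real functions on $\mathbb R^d$, a class $\widetilde{\mathsf G}$ of real functions on $\mathbb R$, and $p\in[1,\infty]$, let
$$\gamma_{\mathsf G}(\mu,\nu)=\sup_{g\in\mathsf G}\Big|\int g\,d(\mu-\nu)\Big|,\qquad
\mathbf S\gamma_{\widetilde{\mathsf G},p}(\mu,\nu)=\big\|\theta\mapsto\gamma_{\widetilde{\mathsf G}}(\mu_\theta,\nu_\theta)\big\|_{L^p(\sigma)} .$$
As in [1], the function of $\theta$ is assumed to be measurable. This is automatic for continuous test functions and compactly supported measures, by lower semicontinuity.

The hypothesis linking the two classes in [1, Theorem 3] is $\widetilde{\mathsf G}\supset\mathsf G^{\rm line}$, where
$$\mathsf G^{\rm line}=\{t\mapsto g(x-t\omega):\ g\in\mathsf G,\ x\in\mathbb R^d,\ \omega\in\mathbb S^{d-1}\}.$$

We call $\mathsf G$ *stable* if it is closed under composition with the maps $z\mapsto x+Pz$, for $x\in\mathbb R^d$ and matrices with $\|P\|_{\rm op}\le1$. Taking $P=-\omega\theta^\top$ shows, as in [1, Theorem 2], that a stable class satisfies
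$$\mathbf S\gamma_{\mathsf G^{\rm line},p}\le\gamma_{\mathsf G}.\tag{1}$$

**Hölder classes.** For $s>0$, put $j=\lceil s\rceil-1$. Let $\mathsf H_s$ be the set of $C^j$ functions on $\mathbb R^d$ whose partial derivatives of orders $1,\dots,j$ are bounded by $1$, and whose partial derivatives of order $j$ are $(s-j)$-Hölder with constant $1$. Thus $\mathsf H_1$ is the set of $1$-Lipschitz functions. The functions themselves need not be bounded.

## 3 Sliced Integral Probability Metrics

All proofs are given in the appendix. Define
$$\kappa=\begin{cases}1&\text{if }d=2,\\[1mm] \dfrac{d-1}2\Big(1+\dfrac1{\min(p,2)}\Big)&\text{if }d\ge3,\end{cases}
\qquad\qquad
A=\begin{cases}0&\text{if }p=1\text{ or }d=2,\\[1mm] d(d+5)/4&\text{otherwise.}\end{cases}$$

**Upper bounds.** Our main result is the following comparison.

**Theorem 1.** *Let $s>0$, $p\in[1,\infty]$, $\mathsf G\subset\mathsf H_s$ and $\widetilde{\mathsf G}\supset\mathsf G^{\rm line}$. Let $\mu,\nu\in\mathcal P(B_1)$ and $\delta=\mathbf S\gamma_{\widetilde{\mathsf G},p}(\mu,\nu)$. Then*
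$$\gamma_{\mathsf G}(\mu,\nu)\le C_{d,s}\,\big[\delta\,\log^A(e+1/\delta)\big]^{s/(s+\kappa)},$$
*where the right-hand side is read as $0$ if $\delta=0$.*

It follows by optimizing a linear inequality, which is more convenient when the measures are random.

**Proposition 1.** *Under the assumptions of Theorem 1, for every $\lambda\ge2$,*
$$\gamma_{\mathsf G}(\mu,\nu)\le C_{d,s}\big(\lambda^\kappa(\log\lambda)^A\,\delta+\lambda^{-s}\big).$$

The case $s=1$ is the improvement of [1, Theorem 3].

**Corollary 1.** *Let $\mathsf G$ be any class of $L$-Lipschitz functions, $\widetilde{\mathsf G}\supset\mathsf G^{\rm line}$ and $\mu,\nu\in\mathcal P(B_R)$. For every $p\in[1,\infty]$,*
$$\gamma_{\mathsf G}(\mu,\nu)\le C_d\,(LR)^{1-1/d}\,\mathbf S\gamma_{\widetilde{\mathsf G},p}(\mu,\nu)^{1/d}.$$
*If $d\ge3$, then with $\bar p=\min(p,2)$ and $\delta=\mathbf S\gamma_{\widetilde{\mathsf G},p}(\mu,\nu)/(LR)$,*
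$$\gamma_{\mathsf G}(\mu,\nu)\le C_d\,LR\,\big[\delta\log^A(e+1/\delta)\big]^{\frac{2\bar p}{(d+1)\bar p+d-1}} .$$

For $\mathbf W_1$, one can localize the test function and invert the Radon transform [4, 8]. This is not available for a general class, since the restrictions to lines of a truncated function need not belong to $\widetilde{\mathsf G}$. The same difficulty arises in the proof in [1], where an integral involving $g$ over $\mathbb R^d$ is restricted to a ball. We do not rely on that proof.

Instead, we reconstruct $g$ on the ball from averages of its own restrictions to lines (Lemma S1), which settles the case $p=1$. For $p>1$, we show that truncation costs only a logarithmic factor after a quadratic average over the orientation of the line (Lemma S3). The scheme of smoothing and then optimizing the scale goes back to [3, 6]. Interpolation between two estimates over directions is used for Wasserstein distances in [8].

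**Optimality.** The exponent of Theorem 1 cannot be increased. This remains so for bounded classes that satisfy the reverse inequality (1), and even if the constant is allowed to depend on the class.

**Theorem 2.** *Let $s>0$ and $p\in[1,\infty]$. There exist a uniformly bounded stable class $\mathsf G\subset\mathsf H_s$, a constant $c>0$, and measures $\mu_j,\nu_j\in\mathcal P(B_1)$ such that $\delta_j=\mathbf S\gamma_{\mathsf G^{\rm line},p}(\mu_j,\nu_j)$ lies in $(0,1)$, tends to $0$, and satisfies*
$$\gamma_{\mathsf G}(\mu_j,\nu_j)\ge c\,\frac{\delta_j^{\,s/(s+\kappa)}}{\log(1/\delta_j)} .$$

Hence $s/(s+\kappa)$ is exactly the supremum of the valid exponents, and it is attained if $p=1$ or $d=2$. For $s=1$ and $d\ge3$, its reciprocal exceeds the reciprocal of the sharp exponent for $\mathbf W_1$ by
$$(1+\kappa)-\Big(2+\frac{d-2}{\bar p}\Big)=\frac{(d-3)(\bar p-1)}{2\bar p}.$$

The value $\kappa=3(d-1)/4$ for $p\ge2$ has a simple informal explanation. Take the test function and the density of $\mu-\nu$ to be the same random wave, with frequencies near the sphere of radius $k$. Projecting the measure reduces its amplitude by a factor $k^{(d-1)/2}$. When the test function is restricted to a line, only the frequencies in two caps of angular radius $k^{-1/2}$ stay within $O(1)$ of $\pm k$, and this costs a further factor $k^{(d-1)/4}$. The second loss does not occur for $\mathbf W_1$, where the one-dimensional test function can be chosen freely.

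## 4 Applications

We first consider neural network distances [9]. Fix a depth, the widths of the layers and a $1$-Lipschitz activation. Let $\mathsf N_d$ be the class of real-valued networks on $\mathbb R^d$ with this architecture, arbitrary biases, and weight matrices of operator norm at most $1$. The next result compares such a discriminator with the same discriminator applied to scalar projections.

**Corollary 2.** *For $\mu,\nu\in\mathcal P(B_1)$,*
$$\mathbf S\gamma_{\mathsf N_1,1}(\mu,\nu)\le\gamma_{\mathsf N_d}(\mu,\nu)\le C_d\,\mathbf S\gamma_{\mathsf N_1,1}(\mu,\nu)^{1/d},$$
*where $C_d$ does not depend on the depth, the widths or the activation.*

Next, consider the maximum mean discrepancy (MMD) [10] of a positive definite radial kernel $f(|x-y|)$ on $\mathbb R^d$. Let $\mathbf{SMMD}_1$ be its sliced version of order $1$, built from the kernel $f(|t-t'|)$ on $\mathbb R$. Allowing $s<1$ covers kernels such as the Laplace kernel, whose test functions are not Lipschitz.

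**Corollary 3.** *Let $s\in(0,1]$, and suppose that $2(f(0)-f(r))\le r^{2s}$ for all $r\ge0$. Then $\mathbf{MMD}\le C_{d,s}\,\mathbf{SMMD}_1^{\,s/(s+d-1)}$ on $\mathcal P(B_1)$, with a constant independent of the kernel.*

We do not claim that these exponents are optimal within the two families. Finally, we turn the dimension-free sample complexity of sliced divergences [1, Theorem 5] into a guarantee for the unsliced metric.

**Corollary 4.** *Let $d\ge3$, $\mathsf G\subset\mathsf H_1$ and $\mathbf S=\mathbf S\gamma_{\mathsf G^{\rm line},2}$. Let $\hat\mu_n$ be the empirical measure of $n\ge2$ independent samples from $\mu\in\mathcal P(B_1)$. Let $\tilde\mu_n$ be a measurable minimizer of $\mathbf S(\cdot,\hat\mu_n)$ over a subset of $\mathcal P(B_1)$ that contains $\mu$. Then*
$$\mathbb E\,\gamma_{\mathsf G}(\tilde\mu_n,\mu)\le C_d\,n^{-2/(3d+1)}(\log n)^{d(d+5)/4}.$$

With the exponent of [1], the same argument gives the slower rate $n^{-1/(2d+2)}$.

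## 5 Conclusion

We determined the optimal Hölder exponent with which a sliced IPM controls the original one, over all classes of test functions of a given smoothness. For Lipschitz classes, it improves on $1/(d+1)$ for every $d\ge2$ and every $p$. It differs from the Wasserstein exponent exactly when $d\ge4$ and $p>1$. We have not optimized the power $A$ of the logarithm, and we do not know whether a logarithm is needed when $d\ge3$ and $p>1$.

## A Postponed proofs for Section 3

In Sections A.1–A.3 we fix $\mu,\nu\in\mathcal P(B_1)$ and put $m=\mu-\nu$. Let $\mathcal M$ be the set of real signed measures on $[-1,1]$ with total variation at most $2$. It contains every $m_\theta$, and it is closed under multiplication by the variable $t$.

For a continuous function $g$ on $\mathbb R^d$ and $\zeta\in\mathcal M$, define
$$N_g(\zeta)=\sup_{x\in\mathbb R^d,\ \omega\in\mathbb S^{d-1}}\Big|\int g(x-t\omega)\,d\zeta(t)\Big| .$$
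If $g\in\mathsf G$, then $N_g(m_\theta)\le\gamma_{\widetilde{\mathsf G}}(\mu_\theta,\nu_\theta)$. If $g$ has at most linear growth and $K$ is a Schwartz function, Fubini's theorem gives
$$N_{K*g}(\zeta)\le\|K\|_1N_g(\zeta).\tag{S1}$$

### A.1 Reconstruction from restrictions to lines

We use the localized polynomial kernels on the sphere, see [11, Lemma 3.3] and [12, Section 2.6]. For each integer $n\ge1$, there is a univariate polynomial $Z_n$ with the following two properties. First,
$$\int Z_n(\langle\theta,\omega\rangle)P(\theta)\,d\sigma(\theta)=P(\omega)$$
for every polynomial $P$ of degree at most $n$ and every $\omega\in\mathbb S^{d-1}$. Second, for all integers $j,q\ge0$,
$$|Z_n^{(j)}(\cos\vartheta)|\le C_{d,j,q}\,n^{d-1+2j}(1+n\vartheta)^{-q},\qquad 0\le\vartheta\le\pi.\tag{S2}$$

Fix a smooth radial function $a$, supported in $\{1/4\le|\xi|\le4\}$ and equal to $1$ on a neighborhood of $\{1/2\le|\xi|\le2\}$. Let $k>0$, and let $u$ be a bounded continuous function whose distributional Fourier transform is supported in $\{k/2\le|\xi|\le2k\}$. Given an integer $n\ge128(k+d)$, define the Schwartz functions $K_\theta$ and the numbers $I(\theta)$ by
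$$\hat K_\theta(\xi)=a(\xi/k)\,Z_n\big(\langle\theta,\xi\rangle/|\xi|\big),\qquad I(\theta)=\int(K_\theta*u)(t\theta)\,dm_\theta(t).\tag{S3}$$

**Lemma S1.** *With this notation:*

*(i) $\big|\int u\,dm-\int I\,d\sigma\big|\lesssim e^{-n/5}\|u\|_\infty$.*

*(ii) $|I(\theta)|\lesssim n^{d-1}N_u(m_\theta)$ for every $\theta$.*

*(iii) If $k\ge1$ and $n=\lceil128(k+d)\rceil$, then for each multi-index $\iota$ and each $q$,*
$$|\partial^\iota\hat K_\theta(\xi)|\le C_{d,\iota,q}\,k^{d-1}\big(1+k\big|\theta-\xi/|\xi|\big|\big)^{-q}.$$

*Proof.* We use two elementary facts. The $L^1$ norm of an inverse Fourier transform is unchanged by an invertible linear change of the frequency variable. Moreover, $\|K\|_1\lesssim\sum_{|\iota|\le d+1}\|\partial^\iota\hat K\|_1$.

(i) Fix $z\in B_1$. Since $a(\cdot/k)=1$ near the support of $\hat u$,
$$u(z)-\int(K_\theta*u)(\langle\theta,z\rangle\theta)\,d\sigma(\theta)=(E_z*u)(0),$$
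where
$$\hat E_z(k\xi)=a(\xi)\Big[e^{ik\langle\xi,z\rangle}-\int Z_n\big(\langle\theta,\xi\rangle/|\xi|\big)\,e^{ik\langle\theta,z\rangle\langle\theta,\xi\rangle}\,d\sigma(\theta)\Big].$$
For $l\le n/2$, the polynomial $\theta\mapsto(\langle\theta,z\rangle\langle\theta,\xi\rangle)^l$ is reproduced by $Z_n$, and its value at $\xi/|\xi|$ is $\langle\xi,z\rangle^l$. We may therefore replace both exponentials by the Taylor remainder
$$\mathcal R(y)=e^{iy}-\sum_{l\le n/2}\frac{(iy)^l}{l!}.$$
Its arguments are real and satisfy $|y|\le4k$. For $j\le d+1$, put $l_j=\lfloor n/2\rfloor+1-j\ge n/4$. Then
$$|\mathcal R^{(j)}(y)|\le\frac{(4k)^{l_j}}{l_j!}\le\Big(\frac{16ek}{n}\Big)^{l_j}\le e^{-n/4}.$$
By (S2) and $k\le n$, all derivatives of order at most $d+1$ of $\xi\mapsto\hat E_z(k\xi)$ are $O(n^{C_d}e^{-n/4})$. This function is supported in $B_4$, so $\|E_z\|_1\lesssim e^{-n/5}$. Integrating in $z$ against $m$ proves (i).

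(ii) By rotation, assume that $\theta=e_1$. Write $\xi=(\xi_1,\xi')$ and $h(\xi)=\xi_1/|\xi|$. For $w=(w_1,w')$, set
$$F(w)=\hat K_\theta(kw_1,kw'/n)=a(w_1,w'/n)\,Z_n\big(h(w_1,w'/n)\big).$$
On the support of $F$, every derivative of positive order of $w\mapsto h(w_1,w'/n)$ is $O(n^{-2}(1+|w'|)^2)$. This is immediate if $|w'|\ge n/8$. Otherwise $|w_1|\ge1/8$, and it follows by writing $h(\xi)=\pm1+|\xi'|^2h_1(\xi)$ with $h_1$ smooth.

The angle $\vartheta$ between $(w_1,w'/n)$ and $e_1$ satisfies $n\vartheta\ge n\sin\vartheta\ge|w'|/4$. In the chain rule, $Z_n^{(j)}$ is multiplied by $j$ derivatives of the above kind, and these cancel the factor $n^{2j}$ in (S2). Hence, for all $\iota$ and $q$,
$$|\partial^\iota F(w)|\lesssim n^{d-1}(1+n\vartheta)^{-q}\lesssim n^{d-1}(1+|w'|)^{-q}.\tag{S4}$$
Since $F$ vanishes for $|w_1|>4$, we get $\|K_\theta\|_1\lesssim n^{d-1}$. Now (ii) follows from (S1).

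(iii) Here $n\asymp k\ge1$, so the change of variables $w=(\xi_1/k,n\xi'/k)$ has bounded coefficients. Apply the first bound in (S4), together with $\vartheta\ge|\theta-\xi/|\xi||$. ∎

### A.2 A quadratic estimate

In this subsection $d\ge3$, $k\ge4$ and $n=\lceil128(k+d)\rceil$. The function $u$ is as in Section A.1, with $\|u\|_\infty\le1$. Fix an integer $M\ge d$, on which constants may depend, and put
$$\ell=\log k,\qquad\epsilon=k^{-M},\qquad\beta=(d-3)/2\ge0.$$

We write $\mathrm{err}$ for any quantity bounded by $C_{d,M}\,k^{c'-cM}$, where $c,c'>0$ depend only on $d$. Such quantities keep this form under square roots and under multiplication by powers of $k$ that depend only on $d$. We will choose $M$ large at the end.

**Lemma S2.** *Let $\zeta\in\mathcal M$ and $f=\hat\zeta$. Let $J$ be a closed interval with length in $[1,2]$, and put $Y=\int_J|f(\tau)|^2\operatorname{dist}(\tau,\partial J)^\beta\,d\tau$. Then*
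$$\sup_J|f|^2\lesssim\ell^{d-1}Y+\epsilon,\qquad\sup_J|f'|^2\lesssim\ell^{d+3}Y+\epsilon .$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $D=\lceil M\ell\rceil$ at the midpoint of $J$. All derivatives of $f$ are bounded by $2$, so $|f-P|$ and $|f'-P'|$ are at most $2/D!$ on $J$.

Markov's inequality for polynomials gives $\sup_J|P'|\le2D^2\sup_J|P|$. Hence $|P|\ge\frac12\sup_J|P|$ on a subinterval of $J$ of length $1/(4D^2)$. On the middle half of this subinterval, $\operatorname{dist}(\tau,\partial J)\ge1/(16D^2)$. Since $2+2\beta=d-1$,
$$\sup_J|P|^2\lesssim D^{d-1}\int_J|P|^2\operatorname{dist}(\tau,\partial J)^\beta\, d\tau\lesssim D^{d-1}\big(Y+(D!)^{-2}\big).$$
The bound for $|P'|^2$ has an additional factor $4D^4$. We conclude using $D^{d+3}/(D!)^2\lesssim e^{-D}\le\epsilon$. ∎

For $T\ge1$, let $\chi(x)=(1+|x|^2/T^2)^{-d}$ and $v=\chi u\in L^1\cap L^2$. For $\zeta\in\mathcal M$, define
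$$Q(\zeta)^2=\int_{\mathbb S^{d-1}}\int_{\mathbb R^d}\Big|\int v(x-t\omega)\,d\zeta(t)\Big|^2dx\,d\sigma(\omega)<\infty.$$
With $f=\hat\zeta$, Plancherel's theorem and the formula for the law of one coordinate under $\sigma$ give
$$Q(\zeta)^2=c_d\int|\hat v(\xi)|^2\,W_f(|\xi|)\,d\xi,\qquad W_f(r)=\frac1r\int_{-r}^r|f(\tau)|^2\Big(1-\frac{\tau^2}{r^2}\Big)^\beta d\tau.\tag{S5}$$
The next lemma controls the truncated function $v$ by the restrictions to lines of the untruncated function $u$.

**Lemma S3.** *There is $C_1=C_1(d,M)\ge1$ such that, for $T=C_1\ell^{(d+3)/2}$, all $\zeta\in\mathcal M$ and $0\le j\le2d$,*
$$T^{-j}Q(t^j\zeta)\lesssim T^{d/2}N_u(\zeta)+\mathrm{err}.$$

*Proof.* We first compare $Q(t\zeta)$ with $Q(\zeta)$. Let $r\ge1$, and divide $[-r,r]$ into at most $2r$ intervals $J$ with lengths in $[1,2]$. The function $\varpi(\tau)=1-\tau^2/r^2$ is concave and takes values in $[0,1]$ on $[-r,r]$. Therefore
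$$\varpi(\tau)\ge\tfrac12\operatorname{dist}(\tau,\partial J)\max_J\varpi\qquad(\tau\in J).$$
By Lemma S2, $\int_J|f'|^2\varpi^\beta\lesssim\ell^{d+3}\int_J|f|^2\varpi^\beta+\epsilon$. Summing over $J$ gives
$$W_{f'}(r)\lesssim\ell^{d+3}W_f(r)+\epsilon\qquad(r\ge1).$$

To treat the frequencies $|\xi|\le1$, write $u=\Delta^Mu_0$, where $u_0$ is obtained from $u$ by the Fourier multiplier $a(\xi/k)(-|\xi|^2)^{-M}$. Then $\|u_0\|_\infty\lesssim k^{-2M}$. Integration by parts gives $|\hat v(\xi)|\lesssim k^{-2M}T^d$ for $|\xi|\le1$.

We also have $W_{f'}\lesssim1$, $\|v\|_2^2\lesssim T^d$ and $|\widehat{t\zeta}|=|f'|$. Hence (S5) yields
$$Q(t\zeta)\le C_2\,\ell^{(d+3)/2}Q(\zeta)+C_2T^d\epsilon^{1/2},$$
with $C_2\ge1$ independent of $T$. Choose $C_1=3^{d+1}C_2$. Since $t\zeta\in\mathcal M$, we can iterate and obtain
$$T^{-j}Q(t^j\zeta)\le3^{-(d+1)j}Q(\zeta)+\mathrm{err},\qquad0\le j\le2d.\tag{S6}$$

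Next, expand
$$\frac{\chi(x)}{\chi(x-t\omega)}=\Big(1+\frac{t^2-2t\langle x,\omega\rangle}{T^2+|x|^2}\Big)^d=1+\sum_{j=1}^{2d}c_j(x,\omega)\,t^j .$$
Here $|c_j|\le3^dT^{-j}$, because $2|x|/(T^2+|x|^2)\le1/T$. Multiplying by $v(x-t\omega)$ and integrating against $\zeta$, we get
$$\chi(x)\int u(x-t\omega)\,d\zeta(t)=\int v(x-t\omega)\,d\zeta(t)+\sum_{j=1}^{2d}c_j(x,\omega)\int v(x-t\omega)\,t^j\,d\zeta(t).$$
Take norms in $L^2(dx\,d\sigma)$ and use (S6):
$$Q(\zeta)\le\|\chi\|_2N_u(\zeta)+3^d\sum_{j=1}^{2d}T^{-j}Q(t^j\zeta)\le CT^{d/2}N_u(\zeta)+\tfrac12Q(\zeta)+\mathrm{err}.$$
As $Q(\zeta)$ is finite, this proves the case $j=0$. The other cases follow from (S6). ∎

**Lemma S4.** *For every Borel set $E\subset\mathbb S^{d-1}$, the function $I$ of (S3) satisfies*
$$\int_E|I|\,d\sigma\lesssim k^{3(d-1)/4}\,\ell^{d(d+5)/4}\Big(\int_EN_u(m_\theta)^2\,d\sigma(\theta)\Big)^{1/2}+\mathrm{err}.$$

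*Proof.* Take $T$ as in Lemma S3.

*Step 1: passing from $u$ to $v$.* We have
$$I(\theta)=\iint K_\theta(z)\,v(t\theta-z)\,\big(1+|t\theta-z|^2/T^2\big)^d\,dz\,dm_\theta(t).$$
The last factor is a linear combination, with bounded coefficients, of the monomials $T^{-j}t^jz^\iota$ with $j+|\iota|\le2d$. Apply Fourier inversion to $(z^\iota K_\theta)*v$, and then Lemma S1(iii) with $q=M$. Since the modulus of the Fourier transform of a real measure is even, we obtain $|I|\lesssim\sum_{j=0}^{2d}T^{-j}I_j$, where
$$I_j(\theta)=\int_{k/4}^{4k}\int_{\mathbb S^{d-1}}\frac{k^{d-1}}{(1+k|\theta-\omega|)^{M}}\,|\hat v(r\omega)|\,\big|\widehat{t^jm_\theta}(r\langle\theta,\omega\rangle)\big|\,d\sigma(\omega)\,r^{d-1}dr .$$

*Step 2: reduction to a radial integral.* Fix $j$, and put $f_\theta=\widehat{t^jm_\theta}$ and
$$F_\theta(r)=\sup_{[r-1,r]}|f_\theta|,\qquad S(r)=\int_EF_\theta(r)^2\,d\sigma(\theta),\qquad V(r)=r^{d-1}\int|\hat v(r\omega)|^2\,d\sigma(\omega).$$
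In the region $|\theta-\omega|>(2k)^{-1/2}$, the kernel is $O(k^{d-1-M/2})$. Since $|f_\theta|\le2$ and $|\hat v|\lesssim T^d$, this region contributes $\mathrm{err}$ to $I_j(\theta)$.

In the remaining region, $r-r\langle\theta,\omega\rangle=r|\theta-\omega|^2/2\in[0,1]$, so $|f_\theta(r\langle\theta,\omega\rangle)|\le F_\theta(r)$. The kernel $k^{d-1}(1+k|\theta-\omega|)^{-M}$ has uniformly bounded integrals in each variable. By Schur's test, it defines an operator of norm $O(1)$ on $L^2(\sigma)$. Therefore
$$\int_EI_j\,d\sigma\lesssim k^{(d-1)/2}\int_{k/4}^{4k}\sqrt{V(r)S(r)}\,dr+\mathrm{err}.\tag{S7}$$

*Step 3: a bound for the primitive of $S$.* Let $H(r)=\int_{k/4}^rS(\rho)\,d\rho$. For $k/4\le\rho\le r\le4k$, the interval $J=[\rho-1,\rho]$ is contained in $[0,r]$. For $\tau\in J$ we thus have
$$\operatorname{dist}(\tau,\partial J)\le r-\tau\le r(1-\tau^2/r^2).$$
Apply Lemma S2 on $J$ and integrate over $\rho$. Since $\beta\ge0$,
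$$\int_{k/4}^rF_\theta(\rho)^2\,d\rho\lesssim\ell^{d-1}r^{\beta+1}W_{f_\theta}(r)+\mathrm{err}.$$
Now integrate over $\theta\in E$, and then against $V(r)\,dr$. Using (S5), $\int V\lesssim T^d$ and $\beta+1=(d-1)/2$, we get
$$\int_{k/4}^{4k}VH\,dr\lesssim\ell^{d-1}k^{(d-1)/2}\int_EQ(t^jm_\theta)^2\,d\sigma(\theta)+\mathrm{err}.\tag{S8}$$

*Step 4: conclusion.* We have $H'=S\le4$, so
$$\int_{k/4}^{4k}\frac S{H+\epsilon}\,dr=\log\Big(1+\frac{H(4k)}\epsilon\Big)\lesssim\ell .$$
By the Cauchy–Schwarz inequality, $\big(\int\sqrt{VS}\big)^2\lesssim\ell\int V\,(H+\epsilon)$, where both integrals are over $[k/4,4k]$. Together with (S7) and (S8), this gives
$$\int_EI_j\,d\sigma\lesssim k^{3(d-1)/4}\,\ell^{d/2}\Big(\int_EQ(t^jm_\theta)^2\,d\sigma(\theta)\Big)^{1/2}+\mathrm{err}.$$
Multiply by $T^{-j}$, apply Lemma S3 and sum over $j$. The result follows, since $\ell^{d/2}T^{d/2}\lesssim\ell^{d(d+5)/4}$. ∎

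### A.3 Proofs of Proposition 1, Theorem 1 and Corollary 1

*Proof of Proposition 1.* Fix $g\in\mathsf G$, so that $\|N_g(m_\theta)\|_{L^p(\sigma)}\le\delta$. Since $m$ has total mass zero, $|\int g\,dm|\lesssim1$. We may therefore assume that $\lambda\ge16$ and, after rounding down, that $\lambda$ is a power of $2$.

Let $\varphi$ be a real radial Schwartz function such that $\hat\varphi=1$ on $B_1$ and $\hat\varphi=0$ outside $B_2$. Put $\varphi_k=k^d\varphi(k\,\cdot)$ and $u_k=g*(\varphi_k-\varphi_{k/2})$. The Fourier transform of $u_k$ is supported in $\{k/2\le|\xi|\le2k\}$. All moments of $\varphi$ of positive order vanish, so Taylor's formula and (S1) give, for every $k>0$,
$$\|g-g*\varphi_k\|_\infty\lesssim k^{-s},\qquad\|u_k\|_\infty\lesssim k^{-s},\qquad N_{u_k}\lesssim N_g.$$
Let $k_0$ be the integer power of $2$ in $(\lambda^{-s}/2,\lambda^{-s}]$. Then
$$g=g*\varphi_{k_0}+\sum_{k_0<k\le\lambda}u_k+(g-g*\varphi_\lambda),$$
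where the sum runs over $O(\log\lambda)$ powers of $2$. The last term contributes $O(\lambda^{-s})$ to $\int g\,dm$.

*The lowest frequencies.* Let $h=g*\varphi_{k_0}$ and $b=\int x\,dm(x)$. Since $|g(x)-g(y)|\lesssim|x-y|^{\min(s,1)}$, we have $\|\nabla^2h\|_\infty\lesssim k_0^{2-\min(s,1)}\le k_0$. Hence
$$\Big|\int h\,dm\Big|\le|\nabla h(0)|\,|b|+Ck_0 .$$
Restricting $h$ to a line through $0$ parallel to $\nabla h(0)$ gives, in the same way,
$$|\nabla h(0)|\,|\langle\theta,b\rangle|\le N_h(m_\theta)+Ck_0.$$
Averaging over $\theta$ and using (S1), we conclude that $|\int h\,dm|\lesssim\delta+\lambda^{-s}$.

*The cases $p=1$ and $d=2$.* Apply Lemma S1(i) and (ii) to $u_k$, with $n=\lceil128(k+d+\sqrt\lambda)\rceil$. For every $p$ and every $k\in(k_0,\lambda]$, this gives
$$\Big|\int u_k\,dm\Big|\lesssim(k+\sqrt\lambda)^{d-1}\delta+\lambda^{s^2}e^{-\sqrt\lambda}.\tag{S9}$$
The sum over $k$ is $O(\lambda^{d-1}\delta+\lambda^{-s})$. This proves the proposition when $p=1$ or $d=2$, since then $\kappa=d-1$.

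*The remaining cases.* Let $d\ge3$ and $p>1$. By monotonicity of the $L^p(\sigma)$ norms, we may assume that $p\le2$. By (S9), the terms with $k\le\sqrt\lambda$ contribute at most
$$C\lambda^{(d-1)/2}(\log\lambda)\,\delta+C\lambda^{-s}\lesssim\lambda^\kappa\delta+\lambda^{-s}.$$

For $k>\sqrt\lambda$, let $u=u_k/(Ck^{-s})$, with $C$ chosen so that $\|u\|_\infty\le1$. We use the notation of Section A.2, and choose $M=M(d,s)$ so large that the error term in Lemma S4 is $O(k^{-s})$. Put
$$\eta=\|N_u(m_\theta)\|_{L^p(\sigma)},\qquad y=\eta\,k^{(d-1)/(2p)},\qquad E=\{\theta:N_u(m_\theta)\le y\}.$$
If $\eta>0$, apply Lemma S1(ii) outside $E$ and Lemma S4 on $E$:
$$\int|I|\,d\sigma\lesssim k^{d-1}y^{1-p}\eta^p+k^{3(d-1)/4}\ell^A\,y^{1-p/2}\eta^{p/2}+k^{-s}\lesssim k^\kappa\ell^A\eta+k^{-s}.$$
If $\eta=0$, the final bound holds by Lemma S1(ii) alone. Using Lemma S1(i) and undoing the normalization, we obtain
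$$\Big|\int u_k\,dm\Big|\lesssim k^\kappa(\log k)^A\delta+k^{-2s}.$$
Sum over $\sqrt\lambda<k\le\lambda$, and take the supremum over $g\in\mathsf G$. ∎

*Proof of Theorem 1.* If $\delta=0$, let $\lambda\to\infty$ in Proposition 1. If $0<\delta<\infty$, define $\lambda$ by $\lambda^{-(s+\kappa)}=\delta\log^A(e+1/\delta)$. When $\lambda<2$, the claim follows from $\gamma_{\mathsf G}(\mu,\nu)\lesssim1$. When $\lambda\ge2$, we have $\log\lambda\le\log(1/\delta)$, and Proposition 1 gives $\gamma_{\mathsf G}(\mu,\nu)\lesssim\lambda^{-s}$. ∎

*Proof of Corollary 1.* Replace each function $g$ of either class by $g(R\,\cdot)/(LR)$, and replace the measures by their images under $x\mapsto x/R$. Both metrics are then divided by $LR$. Apply Theorem 1 with $s=1$. For the first inequality, use the case $p=1$ and $\mathbf S\gamma_{\widetilde{\mathsf G},1}\le\mathbf S\gamma_{\widetilde{\mathsf G},p}$. ∎

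### A.4 Proof of Theorem 2

Superpositions of perturbations in many directions were used for the max-sliced Wasserstein distance in [7]. Here we must also control the test function on every line. We do so with random signs, in the manner of Salem and Zygmund [13].

Let $w$ be the convolution of the uniform density on $[-\pi,\pi]^d$ with an even, smooth, compactly supported probability density. Then $w$ is a probability density supported in some ball $B_{R_0}$. Its Fourier transform is even, decays rapidly, and vanishes on $\mathbb Z^d\setminus\{0\}$.

**Lemma S5.** *For every large $k$, there are a nonempty set $\Xi\subset\{\xi\in\mathbb Z^d:\xi_1>0,\ k/2\le|\xi|\le2k\}$ and signs $\varepsilon_\xi\in\{\pm1\}$ such that the functions*
$$U(x)=|\Xi|^{-1/2}\sum_{\xi\in\Xi}\varepsilon_\xi\cos\langle\xi,x\rangle,\qquad\Gamma(x,y,\theta)=\int U\big(x-\langle\theta,z\rangle y\big)\,U(z)\,w(z)\,dz$$
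*satisfy*
$$\|U\|_\infty\lesssim\sqrt{\log k},\qquad\Big\|\sup_{x\in\mathbb R^d,\ y\in B_1}|\Gamma(x,y,\cdot)|\Big\|_{L^p(\sigma)}\lesssim k^{-\kappa}\log k.$$

*Proof. Step 1: choice of the signs.* Let $\Xi$ be any nonempty subset of the indicated region, and take independent uniform signs. We have $\Gamma=|\Xi|^{-1}\sum_{\xi,\eta\in\Xi}\varepsilon_\xi\varepsilon_\eta b_{\xi\eta}$, where
$$b_{\xi\eta}=\int\cos\big(\langle\xi,x\rangle-\langle\xi,y\rangle\langle\theta,z\rangle\big)\cos\langle\eta,z\rangle\,w(z)\,dz .$$
The norm of $\eta\pm\langle\xi,y\rangle\theta$ is at least $\operatorname{dist}(\eta,\mathbb R\theta)$, and also at least $\big||\eta|-|\langle\xi,y\rangle|\big|$. Therefore
$$|b_{\xi\eta}|\le\max_\pm|\hat w(\eta\pm\langle\xi,y\rangle\theta)|\lesssim\big(1+\operatorname{dist}(\eta,\mathbb R\theta)\big)^{-d}\big(1+\big||\eta|-|\langle\xi,y\rangle|\big|\big)^{-d}.$$
Define
$$\Phi(\theta)=\sum_{\eta\in\Xi}\big(1+\operatorname{dist}(\eta,\mathbb R\theta)\big)^{-d},\qquad
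\Pi=\sup_{\eta\in\Xi,\ y\in B_1}\sum_{\xi\in\Xi}\big(1+\big||\eta|-|\langle\xi,y\rangle|\big|\big)^{-d},$$
and put $\Psi=\Phi+\sqrt\Pi\,\min(\Phi,\sqrt\Phi)$. The matrix $b=(b_{\xi\eta})$ satisfies $|\operatorname{tr}b|\lesssim\Phi$ and $\|b\|_{\rm HS}^2\lesssim\Pi\min(\Phi^2,\Phi)$.

The Hanson–Wright inequality [14] implies that, for $t\ge1$,
$$\mathbb P\Big(\Big|\sum_{\xi,\eta}\varepsilon_\xi\varepsilon_\eta b_{\xi\eta}-\operatorname{tr}b\Big|>t\|b\|_{\rm HS}\Big)\le2e^{-ct}.$$
So for fixed $(x,y,\theta)$, we have $|\Gamma|\lesssim t\,\Psi(\theta)/|\Xi|$ with probability at least $1-2e^{-ct}$.

By periodicity, we may restrict $x$ to $[-\pi,\pi]^d$. For every choice of signs, $\Gamma$ and $\Psi/|\Xi|$ are $k^{C}$-Lipschitz, and $\Psi/|\Xi|\ge k^{-C}$, with $C=C(d)$. Take a union bound over a net of mesh $k^{-2C}$, which has polynomially many points, with $t$ a large multiple of $\log k$. With probability at least $3/4$,
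$$|\Gamma(x,y,\theta)|\lesssim(\log k)\,\Psi(\theta)/|\Xi|\qquad\text{for all }x,y,\theta.$$
Hoeffding's inequality and the same net argument give $\|U\|_\infty\lesssim\sqrt{\log k}$ with probability at least $3/4$. Some choice of signs therefore satisfies both bounds. It remains to find $\Xi$ with
$$\|\Psi\|_{L^p(\sigma)}/|\Xi|\lesssim k^{-\kappa}.\tag{S10}$$

*Step 2: choice of $\Xi$ for $d\ge3$.* Let $4\sqrt d\le\rho\le\sqrt k$. Take a maximal $\rho$-separated subset of the cap $\{|\xi|=k,\ \xi_1\ge k/2\}$, and move each point to a nearest point of $\mathbb Z^d$. The resulting set $\Xi$ has cardinality $|\Xi|\asymp(k/\rho)^{d-1}$, and its points satisfy $\big||\xi|-k\big|\le\sqrt d$.

The points of the sphere within distance $t$ of a line through $0$ lie in two caps of diameter $O(t)$. Hence, for every unit vector $\omega$ and every $t\ge0$,
$$\#\{\xi\in\Xi:\operatorname{dist}(\xi,\mathbb R\omega)\le t\}\lesssim(1+t/\rho)^{d-1}.\tag{S11}$$
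Summing (S11) over dyadic values of $t$ gives $\Phi\lesssim1$. Each term of $\Phi$ has integral
$$c_d\int_0^\pi(1+|\eta|\sin\vartheta)^{-d}\sin^{d-2}\vartheta\,d\vartheta\lesssim k^{-(d-1)}.$$
Thus $\|\Phi\|_{L^1(\sigma)}\lesssim\rho^{-(d-1)}$, and consequently $\|\Phi\|_{L^p(\sigma)}\lesssim\rho^{-(d-1)/p}$.

Write $y\in B_1$ as $y=|y|\omega$ with $\omega$ a unit vector. For $\xi\in\Xi$,
$$|\xi|-|\langle\xi,y\rangle|\ge|\xi|-|\langle\xi,\omega\rangle|\ge\frac{\operatorname{dist}(\xi,\mathbb R\omega)^2}{4k}.$$
Since $\big||\eta|-|\xi|\big|\le2\sqrt d$ for $\eta\in\Xi$, it follows that
$$1+\big||\eta|-|\langle\xi,y\rangle|\big|\gtrsim1+\operatorname{dist}(\xi,\mathbb R\omega)^2/k.$$
Applying (S11) with $t=2^j\sqrt k$ for $j\ge0$ gives $\Pi\lesssim(\sqrt k/\rho)^{d-1}$. Altogether,
$$\frac{\|\Psi\|_{L^p(\sigma)}}{|\Xi|}\lesssim\Big(\frac\rho k\Big)^{d-1}\Big(\frac{\sqrt k}\rho\Big)^{\frac{d-1}2}\rho^{-\frac{d-1}p}=k^{-\frac{3(d-1)}4}\,\rho^{(d-1)(\frac12-\frac1p)}.$$
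This is (S10), if we choose $\rho=\sqrt k$ when $p\le2$ and $\rho=4\sqrt d$ when $p>2$.

*Step 3: choice of $\Xi$ for $d=2$.* Take $\Xi=\{\xi\in\mathbb Z^2:\xi_1\ge k/2,\ |\xi|\le k\}$, so that $|\Xi|\asymp k^2$. A strip of bounded width contains $O(k)$ points of $\Xi$, and therefore $\Phi\lesssim k$.

If $|y|\ge1/4$, each set $\{\xi:\ j\le||\eta|-|\langle\xi,y\rangle||<j+1\}$ is covered by four strips of width at most $4$. The sum in the definition of $\Pi$ is then $O(k)$. If $|y|<1/4$, then $|\eta|-|\langle\xi,y\rangle|\ge k/4$, and the sum is $O(1)$. Hence $\Pi\lesssim k$ and $\Psi\lesssim k$, which is (S10) with $\kappa=1$. ∎

*Proof of Theorem 2.* Choose $k_1$ large and put $k_{j+1}=e^{k_j}$. Let $\Xi_j$ and $U_j$ be given by Lemma S5 for $k=k_j$. Define
$$g=\sum_{j\ge1}c_jU_j,\qquad c_j=\frac{k_j^{-s}}{\log k_j},\qquad\mathsf G=\{z\mapsto g(x+Pz):\ x\in\mathbb R^d,\ \|P\|_{\rm op}\le1\}.$$
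Bernstein's inequality gives $\|\partial^\iota U_j\|_\infty\lesssim k_j^{|\iota|}\sqrt{\log k_j}$. Hence $c_jU_j\in C(\log k_j)^{-1/2}\,\mathsf H_s$, and these factors are summable. So $\mathsf G$ is uniformly bounded, stable, and contained in a fixed multiple of $\mathsf H_s$. Moreover,
$$\mathsf G^{\rm line}=\{t\mapsto g(x-ty):\ x\in\mathbb R^d,\ y\in B_1\}.$$

Let $dm_j=U_jw\,dz$. The sets $\Xi_j$ are disjoint and lie in an open half-space, and $\hat w$ vanishes on $\mathbb Z^d\setminus\{0\}$. It follows that
$$m_j(\mathbb R^d)=0,\qquad\int U_j\,dm_j=\tfrac12,\qquad\int U_i\,dm_j=0\quad(i\ne j).$$
The total variation of $m_j$ is at most $(\int U_j^2w)^{1/2}\le1$. Adding the same multiple of a Dirac mass at $0$ to its positive and negative parts, we write $m_j=\mu_j-\nu_j$ with $\mu_j,\nu_j\in\mathcal P(B_{R_0})$. Testing against $g$ gives
$$\gamma_{\mathsf G}(\mu_j,\nu_j)\ge\frac{k_j^{-s}}{2\log k_j}.\tag{S12}$$

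To bound the sliced metric, we split
$$\int g(x-\langle\theta,z\rangle y)\,dm_j(z)=\sum_ic_i\int U_i(x-\langle\theta,z\rangle y)\,dm_j(z)$$
into three parts.

- For $i=j$, Lemma S5 shows that the supremum over $x$ and $y$ has $L^p(\sigma)$ norm $O(k_j^{-s-\kappa})$.
- For $i<j$, we have $|\eta\pm\langle\xi,y\rangle\theta|\ge k_j/2-2k_i\ge k_j/4$ for all $\xi\in\Xi_i$ and $\eta\in\Xi_j$. The integral is thus at most $(|\Xi_i||\Xi_j|)^{1/2}\sup_{|\xi|\ge k_j/4}|\hat w(\xi)|\lesssim k_j^{-s-\kappa}$ in absolute value. The coefficients $c_i$ are summable.
- The terms with $i>j$ contribute at most $\sum_{i>j}c_i\|U_i\|_\infty\lesssim k_{j+1}^{-s}\lesssim k_j^{-s-\kappa}$.

Hence $\delta_j=\mathbf S\gamma_{\mathsf G^{\rm line},p}(\mu_j,\nu_j)\lesssim k_j^{-s-\kappa}$.

Finally, replace the measures by their images under $z\mapsto z/R_0$, and replace $g$ by $c\,g(R_0\,\cdot)$ with a small constant $c>0$. Then $\mu_j,\nu_j\in\mathcal P(B_1)$ and $\mathsf G\subset\mathsf H_s$, and both metrics are multiplied by $c$. By Theorem 1 and (S12), $\delta_j>0$. The function $\delta\mapsto\delta^{s/(s+\kappa)}/\log(1/\delta)$ is increasing on $(0,1)$. After discarding finitely many indices, we therefore have
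$$\frac{\delta_j^{\,s/(s+\kappa)}}{\log(1/\delta_j)}\lesssim\frac{k_j^{-s}}{\log k_j}\lesssim\gamma_{\mathsf G}(\mu_j,\nu_j).\qquad∎$$

## B Postponed proofs for Section 4

*Proof of Corollary 2.* The functions in $\mathsf N_d$ are $1$-Lipschitz. Composition with $z\mapsto x+Pz$ changes the first bias and replaces the first weight matrix $W$ by $WP$, so $\mathsf N_d$ is stable. Restriction to a line replaces $W$ by $-W\omega$, which can be any vector of norm at most $1$. Hence $\mathsf N_d^{\rm line}=\mathsf N_1$. The two inequalities are then (1) and Corollary 1. ∎

*Proof of Corollary 3.* Let $\mathsf G$ and $\widetilde{\mathsf G}$ be the unit balls of the reproducing kernel Hilbert spaces on $\mathbb R^d$ and $\mathbb R$. For $g\in\mathsf G$, the reproducing property gives
$$|g(x)-g(y)|^2\le2\big(f(0)-f(|x-y|)\big)\le|x-y|^{2s}.$$
So $\mathsf G\subset\mathsf H_s$. The restriction of the kernel to any line parametrized by arc length is $f(|t-t'|)$, and restriction does not increase the Hilbert space norm [15]. Hence $\mathsf G^{\rm line}\subset\widetilde{\mathsf G}$, and Theorem 1 applies with $p=1$. ∎

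*Proof of Corollary 4.* The functions in $\mathsf G^{\rm line}$ are $1$-Lipschitz. Let $F_\theta$ and $F_{n,\theta}$ be the distribution functions of $\mu_\theta$ and $(\hat\mu_n)_\theta$. By the one-dimensional formula for $\mathbf W_1$ and the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathbf S(\hat\mu_n,\mu)^2\le\int\mathbb E\Big(\int_{-1}^1|F_{n,\theta}-F_\theta|\,dt\Big)^2d\sigma(\theta)\le\frac2n\int\!\!\int_{-1}^1F_\theta(1-F_\theta)\,dt\,d\sigma(\theta)\le\frac1n .$$
By minimality and the triangle inequality, $\mathbf S(\tilde\mu_n,\mu)\le2\,\mathbf S(\hat\mu_n,\mu)$. Taking expectations in Proposition 1, with $s=1$, $p=2$ and $\lambda=2n^{2/(3d+1)}$, gives the result. ∎
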